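# Minimax Estimation in the Low-rank Interaction Log-linear Model with Unbounded Cell Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the low-rank interaction log-linear model, the log-means of a count table are the sum of covariate effects and a matrix of small rank. Robin, Josse, Moulines and Sardy bounded the Frobenius risk of the nuclear norm penalized Poisson likelihood in this model. We give a convex estimator whose bound, for Poisson counts, is smaller by the ratio of the largest to the smallest mean, times the logarithm of the dimension. It needs no upper bound on the means, no incoherence and no exponential moments, and it covers tables with a bounded number of counts per row. A lower bound shows that the new rate is minimax. We also prove that the penalized likelihood can lose the full ratio of means, whatever its regularization parameter.

**Keywords:** count data, low-rank matrix recovery, quasi-likelihood, minimax rate, nonbacktracking matrix

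## 1 Introduction

Count tables arise in ecology, genomics and text analysis, and their cells often differ by orders of magnitude. A common species may be counted in thousands at a site where a rare one is almost never seen. Let $Y=(y_{ij})$ be an $m_1\times m_2$ table with independent cells of means $\mu_{ij}=\exp(\bar x_{ij})$. Extending the association models of Goodman (1985), Robin et al. (2017) proposed the model

$$\bar X=F_1\bar\beta+\bar\alpha F_2^T+\bar\Theta. \tag{1.1}$$

Here $F_1\in\mathbb R^{m_1\times K_1}$ and $F_2\in\mathbb R^{m_2\times K_2}$ are known covariates, and the interaction $\bar\Theta$ has rank at most $r$. They estimate $\bar X$ by Poisson quasi-likelihood, with a nuclear norm penalty on the interaction.

Write $M=m_1\vee m_2$, $m=m_1\wedge m_2$ and $d=m_1+m_2$. Suppose the counts are subexponential, with means in a known interval $[\underline\mu,\bar\mu]$ and variances at most $\bar\sigma^2$. For large $d$ and with probability $1-1/d$, their Theorem 3.2 bounds the squared Frobenius error by a multiple of

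$$\frac{\bar\sigma^2}{\underline\mu^2}\,M(r+K_1+K_2)\log d. \tag{1.2}$$

For Poisson counts $\bar\sigma^2=\bar\mu$, so (1.2) combines the noise of the largest cell with the curvature of the smallest one.

In this paper we define a convex estimator (Section 2) which, for every Poisson table, achieves

$$\frac1{\underline\mu}\,M(r+K_1+K_2). \tag{1.3}$$

The gain over (1.2) is $(\bar\mu/\underline\mu)\log d$, which is exponential in the range of the entries of $\bar X$. The general result (Section 3) allows overdispersed and heavy-tailed counts, and it has a version in which $\underline\mu$ is unknown. In Section 4 we give a matching minimax lower bound. We also show there that the change of estimator is necessary. Proofs are in the appendices.

Related bounds for exponential families (Lafond, 2015) and for model (1.1) with missing values (Robin et al., 2019) contain a logarithm and the same ratio of maximal variance to squared minimal curvature. So do the recent bounds of Huang and Gu (2026) for gradient descent under incoherence and signal strength conditions. Sharp random matrix inequalities, such as that of Bandeira and van Handel (2016), have removed logarithms when the mean itself has low rank (McRae and Davenport, 2021; Liu and Weng, 2024). For light-tailed counts they would also remove the logarithm from (1.2), but not the ratio. When all counts are large one can work with $\log(y_{ij}+1/2)$, as Han et al. (2022) do for initialization, but the bias of this transform persists at bounded counts. We know of no earlier tractable estimator that attains (1.3) for arbitrary means.

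Two of our ingredients come from earlier work. The loss is the quasi-likelihood of Wedderburn (1974) with variance function $\mu^{3/2}$. Jia et al. (2019) used it in sparse Poisson regression to obtain a pivotal penalty level, and analysed it locally under a restricted eigenvalue condition. We use instead its global curvature and its bounded response to excess counts. Our treatment of the noise follows the idea that a random matrix can be regularized by deleting a small part of it (Le et al., 2017; Rebrova and Vershynin, 2018; Jain et al., 2020). It relies on the nonbacktracking method of Benaych-Georges et al. (2020).

## 2 Method

We keep the notation of Robin et al. (2017). The nuclear, Frobenius and operator norms are $\|\cdot\|_{\sigma,1}$, $\|\cdot\|_{\sigma,2}$ and $\|\cdot\|_{\sigma,\infty}$. Let $\Pi_1,\Pi_2$ be the orthogonal projectors on the column spaces $\mathcal V_1,\mathcal V_2$ of $F_1,F_2$, which have dimensions $K_1,K_2$. The map

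$$\mathcal T(X)=(I-\Pi_1)X(I-\Pi_2)$$

is an orthogonal projector. Its kernel $\mathcal V$ has dimension $K_1m_2+K_2m_1-K_1K_2$. Throughout, $r\in\{1,\dots,m\}$ is an upper bound on $\operatorname{rk}\mathcal T(\bar X)$. The letters $c,C$ denote positive numerical constants that may change from line to line.

Consider the loss

$$\psi(y,x)=2e^{x/2}+2ye^{-x/2}.$$

Its derivative in $x$ is minus the Pearson residual $(y-e^x)/e^{x/2}$. For $y\ge0$, its second derivative is at least $e^{x/2}/2$. Thus the noise has the same size in all cells, while large cells only add curvature.

Given $\lambda>0$ and $\mu_0,\kappa\ge0$ with $\mu_0+\kappa>0$, define

$$\hat X=\operatorname*{argmin}_{X:\ \min_{ij}e^{x_{ij}}\ge\mu_0}\ \sum_{i,j}\psi(y_{ij},x_{ij})+\lambda\|\mathcal T(X)\|_{\sigma,1}+2\kappa\max_{i,j}e^{-x_{ij}/2}. \tag{2.1}$$

When a lower bound on the means is known, we take it as $\mu_0$ and set $\kappa=0$. Otherwise we set $\mu_0=0$ and use the last term, which amounts to adding $\kappa$ counts to the cell with the smallest fitted mean.

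The objective is strictly convex and its feasible sublevel sets are compact, so $\hat X$ exists and is unique. Problem (2.1) can be written with semidefinite and exponential cone constraints. The ADMM splitting of Robin et al. (2017) also applies, with a different update for $X$.

Our first assumption is the usual quasi-Poisson one.

**H 1.** *The $y_{ij}$ are independent and nonnegative. There exist $\underline\mu>0$ and $\phi>0$ such that $\mu_{ij}\ge\underline\mu$ and $\operatorname{Var}(y_{ij})\le\phi\mu_{ij}$ for all $i,j$.*

## 3 Statistical guarantees

We first give a deterministic bound, and then a value of $\lambda$ for which it yields (1.3). In sparse tables the matrix of Pearson residuals may have operator norm much larger than $\sqrt d$. The deterministic bound therefore lets us discard some counts in the analysis, at unit cost per count. For $N=(n_{ij})$, let $Z^N$ be the matrix with entries $(y_{ij}-n_{ij}-\mu_{ij})/\sqrt{\mu_{ij}}$.

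**Theorem 3.1.** *Assume $\mu_{ij}\ge\underline\mu\ge\mu_0$ for all $i,j$, with $\underline\mu>0$. Let $A$ and $N$ be any matrices such that $\|A\|_{\sigma,\infty}\le\lambda$ and $0\le n_{ij}\le y_{ij}$. Set*

$$\mathcal D=r\lambda^2+\|Z^N-\mathcal T(A)\|_{\sigma,2}^2+\sum_{i,j}n_{ij}.$$

*Then, with the convention $1/0=\infty$,*

$$\|\hat X-\bar X\|_{\sigma,2}^2\le160\,\Lambda^2\,\frac{\mathcal D+\kappa}{\underline\mu},\qquad \Lambda=\min\Big\{1+\frac12\log\frac{\underline\mu}{\mu_0},\ 7+2\log\Big(1+\frac{\mathcal D}{\kappa}\Big)\Big\}. \tag{3.1}$$

*Proof.* See Appendix A. □

To construct $A$ and $N$ we need a weak measure of the tails. Define

$$\zeta_{ij}=\frac{y_{ij}-\mu_{ij}}{\sqrt{\phi\mu_{ij}}},\qquad s_{ij}=\sqrt{\mu_{ij}/\phi},\qquad h_{ij}(t)=\min(t^2,s_{ij}|t|),\qquad w(t)=e^{-d/t^2},$$

with $w(0)=0$.

**H 2.** *There exists $\nu\ge1$ such that $d\,\mathbb E[h_{ij}(\zeta_{ij})^k\,w(\zeta_{ij})]\le\nu^k$ for $k=1,2$ and all $i,j$.*

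Under H 1 some finite $\nu$ always exists. It is a numerical constant in the following cases, where we drop the indices.

* **Poisson counts with arbitrary means.** One can take $\phi=1$ and $\nu=7$. Indeed $d\,w(\zeta)\le\zeta^2$. If $\mu\ge1$, use $h(\zeta)\le\zeta^2$, $\mathbb E\zeta^4\le4$ and $\mathbb E\zeta^6\le41$. If $\mu<1$, use $h(\zeta)\le|y-\mu|$, $\mathbb E|y-\mu|^3\le2\mu$ and $\mathbb E(y-\mu)^4\le4\mu$.
* **Counts with $\mathbb E\zeta^8\le Cd$.** Use $h(\zeta)\le\zeta^2$ and $d\,w(\zeta)\le2\zeta^4/d$.
* **The setting of (1.2).** We read its subexponential assumption with the usual normalization $\mathbb Ee^{y/\delta}\le e$. Its size condition includes $d\ge(4\delta^2/\bar\sigma^2)^4$. With $\phi=\bar\sigma^2/\underline\mu$, H 1 holds and $\mathbb E\zeta^8\le C(\delta/\bar\sigma)^8\le Cd$.

**Theorem 3.2.** *Assume H 1 and H 2. Set $\lambda=1700\sqrt{\phi d}$ and $r_\star=r+K_1+K_2+\nu$.*

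*(i) Let $\mu_0=\underline\mu$ and $\kappa=0$. With probability at least $1-1/d$,*

$$\|\hat X-\bar X\|_{\sigma,2}^2\le C\,\frac{\phi}{\underline\mu}\,Mr_\star. \tag{3.2}$$

*Moreover,*

$$\mathbb E\|\hat X-\bar X\|_{\sigma,2}^2\le C\,\frac{\phi}{\underline\mu}\,\big(rM+\dim\mathcal V+\nu m\big). \tag{3.3}$$

*(ii) Let $\mu_0=0$ and $\kappa=\phi d\,r_0$ for some $r_0>0$. With probability at least $1-1/d$,*

$$\|\hat X-\bar X\|_{\sigma,2}^2\le C\,\frac{\phi}{\underline\mu}\,M(r_\star+r_0)\log^2\Big(e+\frac{r_\star}{r_0}\Big). \tag{3.4}$$

*Proof.* See Appendix B. □

By the third example, (3.2) improves (1.2) by the factor $\log d$ throughout the setting of Robin et al. (2017). By the first, it gives (1.3) for all Poisson tables. Bound (3.3) uses H 2 only for $k=1$, so a bounded fourth moment of $\zeta_{ij}$ suffices for it.

The estimator in (i) does not use the rank. The estimator in (ii) uses no bound on the means, and it attains (3.2) when $r_0$ is of order $r_\star$. For Poisson counts, the choice $r_0=1+K_1+K_2$ involves no unknown quantity and loses at most a factor $C\log^2(e+r)$.

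When the margins are very unequal, the error can be weighted accordingly. This uses a weighted nuclear norm, as in Negahban and Wainwright (2012); see Tang et al. (2026) for such scalings with low-rank means.

**Corollary 3.3.** *Assume H 1 and H 2, and take $\lambda$ as in Theorem 3.2. For positive vectors $p,q$, let $\mathcal S(X)=(\sqrt{p_iq_j}\,x_{ij})$. Let $\mathcal T'$ be defined like $\mathcal T$ from the spaces $\operatorname{diag}(\sqrt p)\mathcal V_1$ and $\operatorname{diag}(\sqrt q)\mathcal V_2$. Let $\tilde X$ minimize*

$$\sum_{i,j}\sqrt{p_iq_j}\,\psi(y_{ij},x_{ij})+\lambda\|\mathcal T'\mathcal S(X)\|_{\sigma,1}\quad\text{subject to } e^{x_{ij}}\ge p_iq_j\text{ for all }i,j.$$

*With probability at least $1-1/d$, simultaneously for all $p,q$ such that $p_iq_j\le\mu_{ij}$ in every cell,*

$$\sum_{i,j}p_iq_j(\tilde x_{ij}-\bar x_{ij})^2\le C\phi Mr_\star.$$

*Proof.* See Appendix B. □

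## 4 Optimality

In this section the counts are independent Poisson variables. We first show that the rate cannot be improved, even when all means are within a factor two of each other.

**Proposition 1.** *For any covariates, any $\underline\mu>0$ and any estimator $\tilde X$, there exists $\bar X$ with $\operatorname{rk}\mathcal T(\bar X)\le r$ and all means in $[\underline\mu,2\underline\mu]$ such that, with probability at least $1/2$,*

$$\|\tilde X-\bar X\|_{\sigma,2}^2\ge c\Big\{\min\Big(\frac{rM}{\underline\mu},\,m_1m_2\Big)+\frac{\dim\mathcal V}{\underline\mu\vee1}\Big\}.$$

*Proof.* See Appendix C. □

Together with (3.3), this gives the minimax risk over tables with interaction rank at most $r$ and means in $[\underline\mu,\bar\mu]$:

$$\inf_{\tilde X}\sup_{\bar X}\mathbb E\|\tilde X-\bar X\|_{\sigma,2}^2\asymp\frac{rM+\dim\mathcal V}{\underline\mu},\qquad\text{uniformly in }\bar\mu\in[2\underline\mu,\infty].$$

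This holds for arbitrary covariates when $\underline\mu\ge1$. When $K_1+K_2=O(r)$, as in the model with row and column effects, it holds for all $\underline\mu\ge r/m$. Below that level, the worst-case error per cell of every estimator is bounded away from zero.

Our second result shows that the ratio $\bar\mu/\underline\mu$ in (1.2) is a real loss of the penalized likelihood. Let $\hat X^{\rm P}_\lambda$ minimize

$$\sum_{i,j}(e^{x_{ij}}-y_{ij}x_{ij})+\lambda\|\mathcal T(X)\|_{\sigma,1}$$

over $[\log\underline\mu,\log\bar\mu]^{m_1\times m_2}$. Up to the scale of $\lambda$, this is the estimator of Robin et al. (2017).

**Proposition 2.** *Let $\mathcal V_1$ and $\mathcal V_2$ consist of the constant vectors. Let $r$ and $m_1=m_2=m\ge C$ be powers of two, and assume*

$$e^4\le\bar\mu/\underline\mu\le\min\big(\underline\mu,\sqrt{m/r}\big).$$

*There exists $\bar X$ with $\operatorname{rk}\mathcal T(\bar X)=r$ and means in $[\underline\mu,\bar\mu]$ such that, with probability at least $1/2$,*

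$$\inf_{\lambda\ge0}\|\hat X^{\rm P}_\lambda-\bar X\|_{\sigma,2}^2\ge c\,\frac{\bar\mu}{\underline\mu^2}\,rm.$$

*The same holds for minimizers without the box constraint.*

*Proof.* See Appendix D. □

Even with oracle tuning, the penalized likelihood can therefore be worse than (2.1) by a factor of order $\sqrt{m/r}$.

## 5 Discussion

The minimax risk in model (1.1) is governed by the smallest mean, and a convex program attains it however large the other means are. Several questions remain.

Our constants are not optimized, and we report no numerical study. Taking $N=0$ and $A=\mathcal T(Z^0)$ in Theorem 3.1 shows that any $\lambda\ge\|\mathcal T(Z^0)\|_{\sigma,\infty}$ is admissible, which suggests calibrating $\lambda$ by simulation. The tuning also requires an upper bound on the dispersion $\phi$.

We do not know whether the factor $\log^2(e+r)$ can be avoided by a tractable method when both $r$ and $\underline\mu$ are unknown. Finally, we have treated complete tables only. With missing cells, the curvature is no longer available cell by cell.

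## A Proof of Theorem 3.1

We begin with an inequality for a single cell.

**Lemma A.1.** *Let $a>0$, $L\ge0$ and $0\le n\le y$. If $\mu=e^{\bar x}\ge a^2$ and $e^{x/2}\ge ae^{-L}$, then*

$$\psi(y,x)-\psi(y,\bar x)\ge\frac{a(x-\bar x)^2}{4(1+L)}-\frac{y-n-\mu}{\sqrt\mu}(x-\bar x)-\frac{2n}{a}.$$

*Proof.* Put $s=\sqrt\mu\ge a$ and $u=(x-\bar x)/2$. The left side equals $2s(e^u-1)+2(y/s)(e^{-u}-1)$. Write $y=(y-n)+n$. Use $e^{-u}-1\ge-u$ for the first part and $e^{-u}-1\ge-1$ for the second. This gives the lower bound

$$2s(e^u-1-u)-2u\,\frac{y-n-\mu}{s}-\frac{2n}{a}.$$

It remains to show that $2s(e^u-1-u)\ge au^2/(1+L)$. This is clear for $u\ge0$.

Let $u=-v<0$. The inequality $\tanh(v/2)\le v/2$ gives $e^{-v}-1+v\ge v^2/(2+v)$. Since $se^{-v}\ge ae^{-L}$, we have $v\le L+\log(s/a)$. Hence $2+v\le1+L+s/a\le2(1+L)s/a$, and the claim follows. □

The next lemma is the standard decomposability argument (see Koltchinskii et al., 2011).

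**Lemma A.2.** *If $\operatorname{rk}\Theta\le r$ and $\|A\|_{\sigma,\infty}\le\lambda$, then for every $\Gamma$,*

$$\langle A,\Gamma\rangle+\lambda\big(\|\Theta\|_{\sigma,1}-\|\Theta+\Gamma\|_{\sigma,1}\big)\le\lambda\sqrt{8r}\,\|\Gamma\|_{\sigma,2}.$$

*Proof.* Let $P,Q$ project on the column and row spaces of $\Theta$. Put $\Gamma''=(I-P)\Gamma(I-Q)$ and $\Gamma'=\Gamma-\Gamma''$. Then

$$\|\Theta+\Gamma\|_{\sigma,1}\ge\|\Theta\|_{\sigma,1}+\|\Gamma''\|_{\sigma,1}-\|\Gamma'\|_{\sigma,1},\qquad\langle A,\Gamma\rangle\le\lambda\big(\|\Gamma'\|_{\sigma,1}+\|\Gamma''\|_{\sigma,1}\big).$$

So the left side is at most $2\lambda\|\Gamma'\|_{\sigma,1}$. Finally, $\operatorname{rk}\Gamma'\le2r$ and $\|\Gamma'\|_{\sigma,2}\le\|\Gamma\|_{\sigma,2}$. □

We now prove the theorem. Set

$$a=\sqrt{\underline\mu},\qquad\Delta=\hat X-\bar X,\qquad\omega=a\max_{i,j}e^{-\hat x_{ij}/2},\qquad L=\max(0,\log\omega).$$

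The matrix $\bar X$ is feasible in (2.1), and $\max e^{-\bar x_{ij}/2}\le1/a$. Comparing the objective at $\hat X$ and at $\bar X$, and applying Lemma A.1 to each cell, we get

$$\frac{a\|\Delta\|_{\sigma,2}^2}{4(1+L)}+\frac{2\kappa\omega}{a}\le\langle Z^N,\Delta\rangle+\lambda\big(\|\mathcal T(\bar X)\|_{\sigma,1}-\|\mathcal T(\hat X)\|_{\sigma,1}\big)+\frac2a\Big(\kappa+\sum_{i,j}n_{ij}\Big). \tag{A.1}$$

Write $\langle Z^N,\Delta\rangle=\langle A,\mathcal T(\Delta)\rangle+\langle Z^N-\mathcal T(A),\Delta\rangle$. By Lemma A.2 and the Cauchy–Schwarz inequality, the first two terms on the right of (A.1) sum to at most

$$\big(\lambda\sqrt{8r}+\|Z^N-\mathcal T(A)\|_{\sigma,2}\big)\|\Delta\|_{\sigma,2}\le3\sqrt{\mathcal D}\,\|\Delta\|_{\sigma,2}.$$

Put $t=a\|\Delta\|_{\sigma,2}$ and multiply (A.1) by $a$. Since $3\sqrt{\mathcal D}\,t\le t^2/(8(1+L))+18(1+L)\mathcal D$, we obtain

$$\frac{t^2}{8(1+L)}+2\kappa\omega\le20(1+L)(\mathcal D+\kappa). \tag{A.2}$$

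Thus $t^2\le160(1+L)^2(\mathcal D+\kappa)$, and it suffices to check that $1+L\le\Lambda$.

If $\mu_0>0$, the constraint gives $L\le\frac12\log(\underline\mu/\mu_0)$. If $\kappa>0$ and $L>0$, then $\omega=e^L$. Since $1+L\le2e^{L/2}$, inequality (A.2) gives $e^{L/2}\le20(1+\mathcal D/\kappa)$. Hence $L\le6+2\log(1+\mathcal D/\kappa)$. □

## B Proof of Theorem 3.2

We symmetrize the residuals and remove the largest entries of each heavy row and column. Lemma B.1 bounds the norm of what remains, and Lemma B.2 bounds the cost of what is removed. Lemma B.3 undoes the symmetrization, using the nonnegativity of the counts.

We use the following deterministic fact, which follows from Theorem 2.2 of Benaych-Georges et al. (2020). Let $H$ be a real symmetric matrix whose rows have Euclidean norm at most 1. Define its nonbacktracking matrix, indexed by ordered pairs, by $B_{(i,j),(k,l)}=H_{kl}\mathbf 1\{j=k,\ i\ne l\}$. If $\rho(B)$ is the spectral radius of $B$, then

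$$\|H\|_{\sigma,\infty}\le\rho(B)+9. \tag{B.1}$$

The next proof is a simplified form of their moment method, adapted to dependent entries.

**Lemma B.1.** *Let $G=(g_{ij})$ be a random $m_1\times m_2$ matrix such that:*

*(a) its law is unchanged when the sign of any one entry is flipped;*

*(b) all its rows and columns have Euclidean norm at most 1;*

*(c) $\mathbb E\prod_{(i,j)\in S}g_{ij}^2\le d^{-|S|}$ for every set $S$ of cells.*

*Then $\mathbb P(\|G\|_{\sigma,\infty}>331)\le2d^{-4}$.*

*Proof.* By (b), $\|G\|_{\sigma,\infty}\le\sqrt d$, so we may assume $d>10^5$. Let $H=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$, let $B$ be its nonbacktracking matrix, and set $\ell=\lceil\log d\rceil$.

An entry of $B^\ell$ is the sum of $H_{u_0u_1}\cdots H_{u_{\ell-1}u_\ell}$ over the nonbacktracking sequences $(u_{-1},u_0,\dots,u_\ell)$ with prescribed first and last pairs. Expand $\|B^\ell\|_{\sigma,2}^2$, drop $u_{-1}$, and join the first sequence to the reversal of the second. This produces a closed walk $\gamma=(u_0,\dots,u_{2\ell})$ that can backtrack only at times $0$ and $\ell$. Walks with loops have weight zero and are discarded.

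By (a), the expected weight of $\gamma$ vanishes unless each edge is used an even number of times. In that case it lies between $0$ and $d^{-e(\gamma)}$ by (b) and (c), where $e(\gamma)$ is the number of distinct edges. There are at most $d$ choices for $u_{-1}$, so

$$\mathbb E\|B^\ell\|_{\sigma,2}^2\le d\sum_\gamma d^{-e(\gamma)}.$$

Suppose the graph traced by $\gamma$ has $v$ vertices and $v-1+g$ edges, with $g\ge0$. All its vertices, except possibly $u_0$ and $u_\ell$, have degree at least 2. The sum of $\deg-2$ over the vertices equals $2g-2$. Hence every degree is at most $2g+2$.

Each step of $\gamma$ reaches a new vertex, or follows one of at most $2g+2$ edges already used, or opens a new edge to an old vertex. The last case occurs exactly $g$ times, with at most $2\ell$ possible endpoints each time. Up to relabelling of the vertices there are thus at most $(2g+4)^{2\ell}(2\ell)^g$ walks with a given $g$. Each has at most $d^v$ labellings, which together contribute at most $d^{1-g}$.

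Now $2g+4\le16e^{g/8}$, and $2\ell e^{\ell/4}\le d/2$ for $d>10^5$. Therefore

$$\mathbb E\rho(B)^{2\ell}\le\mathbb E\|B^\ell\|_{\sigma,2}^2\le d^2\,16^{2\ell}\sum_{g\ge0}\big(2\ell e^{\ell/4}/d\big)^g\le2d^2\,16^{2\ell}.$$

Markov's inequality gives $\mathbb P(\rho(B)>16e^3)\le2d^{-4}$. We conclude by (B.1), since $16e^3+9<331$. □

Let $\zeta'$ be an independent copy of $\zeta$. Set $b_{ij}=\max(|\zeta_{ij}|,|\zeta'_{ij}|)$, so that $\mathbb Eb_{ij}^2\le2$. Call the cell $(i,j)$ *row-flagged* if

$$\sum_k b_{ik}^2\mathbf 1\{b_{ik}\le b_{ij}\}>6d.$$

Define *column-flagged* in the same way, and call a cell *flagged* if either holds. In each row or column, the $b_{ij}^2$ of the unflagged cells sum to at most $6d$, as one sees by considering the largest of them.

Let $W$ be the sum of $h_{ij}(b_{ij})$ over the row-flagged cells, plus the same sum over the column-flagged cells.

**Lemma B.2.** *$\mathbb EW\le4e^2\nu m$ and $\operatorname{Var}(W)\le12e^2\nu^2d$.*

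*Proof.* Fix a row $i$ and columns $j,j'$, possibly equal. Condition on $b_{ij}$ and $b_{ij'}$, and let $t$ be their minimum. If both cells are row-flagged, then $t>0$ and

$$\sum_{k\ne j,j'}\xi_k>6d/t^2-2,\qquad\text{where }\xi_k=t^{-2}b_{ik}^2\mathbf 1\{b_{ik}\le t\}\in[0,1].$$

The $\xi_k$ are independent, and $\mathbb Ee^{\xi_k}\le1+(e-1)\mathbb E\xi_k\le e^{4/t^2}$. By Markov's inequality, the conditional probability that both cells are row-flagged is at most

$$e^{2-2d/t^2}\le e^2\,w(b_{ij})\,w(b_{ij'}). \tag{B.2}$$

Since $b_{ij}$ equals $|\zeta_{ij}|$ or $|\zeta'_{ij}|$, H 2 gives $\mathbb E[h_{ij}(b_{ij})^kw(b_{ij})]\le2\nu^k/d$ for $k=1,2$.

Let $W_i$ be the contribution of the row-flagged cells of row $i$. From (B.2) and $w\le1$,

$$\mathbb EW_i\le2e^2\nu m_2/d,\qquad\mathbb EW_i^2\le2e^2\nu^2+e^2(2\nu)^2=6e^2\nu^2.$$

The $W_i$ are independent, and the same statements hold for columns. The lemma follows from $m_1m_2/d\le m$ and $\operatorname{Var}(U+U')\le2\operatorname{Var}U+2\operatorname{Var}U'$. □

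**Lemma B.3.** *There exist matrices $A,N$ and a variable $V$, all functions of $Y$ that do not depend on the covariates, such that:*

*(i) $\|A\|_{\sigma,\infty}\le1700\sqrt{\phi d}$ and $0\le n_{ij}\le y_{ij}$;*

*(ii) $\sum n_{ij}\le\phi V$ and $\|Z^N-A\|_{\sigma,2}^2\le9\phi V$;*

*(iii) $\mathbb EV\le C\nu m$ and $\operatorname{Var}(V)\le C\nu^2d$;*

*(iv) $\mathbb E\|A-\mathcal T(A)\|_{\sigma,2}^2\le2\phi\dim\mathcal V$.*

*Proof.* Let $\Xi_{ij}=\zeta_{ij}-\zeta'_{ij}$ on unflagged cells, and $\Xi_{ij}=0$ on flagged ones. Exchanging $\zeta_{ij}$ and $\zeta'_{ij}$ preserves the joint law and all flags, and it flips the sign of $\Xi_{ij}$ only. Each row and column of $\Xi$ has squared norm at most $24d$. Also $\Xi_{ij}^2\le(\zeta_{ij}-\zeta'_{ij})^2$, and these upper bounds are independent with means at most 2.

Lemma B.1 therefore applies to $\Xi/\sqrt{24d}$. As $331\sqrt{24}<1700$, the event $\mathcal F=\{\|\Xi\|_{\sigma,\infty}>1700\sqrt d\}$ has probability at most $2d^{-4}$.

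Let $\chi_{ij}$ be the indicator that $(i,j)$ is flagged or $\mathcal F$ occurs. Write $\mathbb E'$ for expectation over $\zeta'$ only, and define

$$A=\sqrt\phi\,\mathbb E'[\Xi\mathbf 1_{\mathcal F^c}],\qquad n_{ij}=(y_{ij}-\mu_{ij})\mathbf 1\{\zeta_{ij}>s_{ij}\}\,\mathbb E'\chi_{ij},\qquad V=\mathbb E'[W+6d^2\mathbf 1_{\mathcal F}].$$

Item (i) is immediate. Item (iii) follows from Lemma B.2 and $\mathbb P(\mathcal F)\le2d^{-4}$, because conditional expectation does not increase variance.

For (ii), set $v_{ij}=\mathbb E'[h_{ij}(b_{ij})\chi_{ij}]$. The values $h_{ij}(b_{ij})\le b_{ij}^2$ of the unflagged cells sum to at most $6d^2$, so $\sum v_{ij}\le V$. Fix a cell and drop its indices. On $\{\zeta>s\}$ we have $y-\mu=\phi s\zeta=\phi h(\zeta)$, and hence $n\le\phi v$.

Next, $\mathbb E'\zeta'=0$, so the entry of $A/\sqrt\phi$ equals $\zeta-\mathbb E'[(\zeta-\zeta')\chi]$. The entry of $(Z^N-A)/\sqrt\phi$ is therefore

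$$\mathbb E'[\zeta\mathbf 1\{\zeta\le s\}\chi]-\mathbb E'[\zeta'\mathbf 1\{\zeta'\le s\}\chi]-\mathbb E'[\zeta'\mathbf 1\{\zeta'>s\}\chi].$$

Because the counts are nonnegative, $\zeta,\zeta'\ge-s$. As $h(t)=t^2$ on $[-s,s]$, Jensen's inequality bounds the square of each of the first two expectations by $v$. The third is nonnegative and at most $v/s$. It is also at most $\mathbb E\zeta'_+=\mathbb E\zeta'_-\le s$. Its square is thus at most $v$ too, which proves (ii).

For (iv), sign symmetry makes the entries of $\Xi$ centered and uncorrelated, and their variances are at most 2. By Jensen's inequality,

$$\mathbb E\|A-\mathcal T(A)\|_{\sigma,2}^2\le\phi\,\mathbb E\|\Xi-\mathcal T(\Xi)\|_{\sigma,2}^2\le2\phi\dim\mathcal V.\qquad\square$$

We can now prove the theorem. Apply Theorem 3.1 with the matrices of Lemma B.3. By item (ii),

$$\mathcal D\le r\lambda^2+2\|A-\mathcal T(A)\|_{\sigma,2}^2+19\phi V. \tag{B.3}$$

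When $\mu_0=\underline\mu$ we have $\Lambda=1$, and taking expectations in (B.3) gives (3.3).

By Chebyshev's inequality, $V\le C\nu d$ with probability at least $1-1/d$. We always have

$$\|A-\mathcal T(A)\|_{\sigma,2}^2=\|\Pi_1A\|_{\sigma,2}^2+\|(I-\Pi_1)A\Pi_2\|_{\sigma,2}^2\le(K_1+K_2)\lambda^2.$$

On this event $\mathcal D\le C\phi d\,r_\star$, for all covariate spaces of dimensions $K_1,K_2$ at once. Since $d\le2M$, inequality (3.1) yields (3.2) and (3.4). □

*Proof of Corollary 3.3.* The kernel of $\mathcal T'$ is $\mathcal S(\mathcal V)$, so $\mathcal T'\mathcal S(\bar X)=\mathcal T'\mathcal S\mathcal T(\bar X)$ has rank at most $r$. Apply Lemma A.1 in the cell $(i,j)$ with $a=\sqrt{p_iq_j}$ and $L=0$, multiply by $\sqrt{p_iq_j}$, and sum over the cells. Let $t=\|\mathcal S(\tilde X-\bar X)\|_{\sigma,2}$. The argument following (A.1) gives $t^2/4\le3\sqrt{\mathcal D}\,t+2\mathcal D$, where $\mathcal D$ is computed with $\mathcal T'$. Hence $t^2\le160\mathcal D$. This is at most $C\phi Mr_\star$ on the event $\{V\le C\nu d\}$, which does not depend on $p,q$. □

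## C Proof of Proposition 1

Let $\mathbf 1$ be the all-ones matrix. Consider a space $\mathcal U$ of matrices, of dimension $k\ge1$, such that $\operatorname{rk}\mathcal T(x\mathbf 1+U)\le r$ for all $x\in\mathbb R$ and $U\in\mathcal U$. Suppose that a standard Gaussian element of $\mathcal U$ has all its entries in $[-\theta,\theta]$ with probability at least $e^{-k}$. Let $G$ be this element conditioned on that event, and use the prior

$$\bar X=\log(\sqrt2\,\underline\mu)\,\mathbf 1+\eta G,\qquad\eta=\tfrac13\min\big(\theta^{-1},\underline\mu^{-1/2}\big).$$

All means lie in $[\underline\mu,2\underline\mu]$, because $1/3<\log\sqrt2$.

The density of $G$ is at most $e^k$ times the Gaussian density. This has two consequences. First,

$$\mathbb E\|G\|_{\sigma,2}^2\le4\log\mathbb E\exp\big(\|G\|_{\sigma,2}^2/4\big)\le4\log\big(e^k2^{k/2}\big)\le6k.$$

Second, the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So $G$ falls in any given ball of radius $\varepsilon\sqrt k$ with probability at most $(\varepsilon e^{3/2})^k$. For $\varepsilon=e^{-11/2}$ this equals $e^{-4k}$.

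Let $P$ be the joint law of $(\bar X,Y)$. Let $Q$ be the law under which $\bar X$ follows the prior and $Y$ is an independent Poisson table with all means $\sqrt2\,\underline\mu$. The Kullback–Leibler divergence between two Poisson laws with means at most $2\underline\mu$ and log-means differing by $u$ is at most $\underline\mu u^2$. Hence $\mathrm{KL}(P,Q)\le6k\underline\mu\eta^2\le k$.

The event $\mathcal E=\{\|\tilde X-\bar X\|_{\sigma,2}\le\varepsilon\eta\sqrt k\}$ satisfies $Q(\mathcal E)\le e^{-4k}$. As in Fano's lemma, data processing gives

$$P(\mathcal E)\le\frac{\mathrm{KL}(P,Q)+\log2}{4k}<\frac12.$$

For some $\bar X$, the squared error thus exceeds $ck\min(\theta^{-2},1/\underline\mu)$ with probability at least $1/2$. We apply this to two spaces.

*Interaction.* We repeat rows, as in Koltchinskii et al. (2011). Assume by symmetry that $m_1=m$, and split the rows into $r$ groups of size at least $m/(2r)$. Let $\mathcal U$ consist of the matrices whose rows coincide within each group. It contains $\mathbf 1$, its elements have rank at most $r$, and $k=rM$. Its Gaussian element has $k$ distinct entries, which are independent with variances at most $2r/m$. By Chebyshev's inequality, $\theta^2=4r/m$ is admissible. This gives the bound $c\min(m_1m_2,rM/\underline\mu)$.

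*Covariates.* If $\mathcal V\neq\{0\}$, take $\mathcal U=\mathcal V$. Then $\mathcal T(x\mathbf 1+U)=x\mathcal T(\mathbf 1)$ has rank at most 1. The Gaussian entries have variances $v_{ij}\le1$ that sum to $k$. By the inequality of Šidák (1967), a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. For $\theta^2=2$ this product is at least $\prod(1-v_{ij}/2)\ge e^{-k}$. This gives the bound $c\dim\mathcal V/(\underline\mu\vee1)$.

The larger of the two bounds is at least half their sum. □

## D Proof of Proposition 2

Let $H_r$ be a Hadamard matrix of order $r$. Let $u\in\{\pm1\}^{m/(2r)}$ and $v\in\{\pm1\}^{m/r}$ have zero sums. Define $\bar\Theta$ to be $H_r\otimes uv^T$ on the upper half of the rows and zero on the lower half. Its margins vanish and it has $r$ equal nonzero singular values, so $\|\bar\Theta\|_{\sigma,1}=m\sqrt{r/2}$.

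Set $\bar x_{ij}=\log\underline\mu+2+\bar\Theta_{ij}$ on the upper half, and $\mu_{ij}=b:=\bar\mu/e$ on the lower half. Then $\mathcal T(\bar X)=\bar\Theta$, and every $\bar x_{ij}$ lies in $[\log\underline\mu+1,\log\bar\mu-1]$.

Let $E=Y-\mathbb EY$, and let $E^{\rm up}$ be its upper half. In a lower cell, $\mathbb EE_{ij}^4\le4b^2$. The Paley–Zygmund inequality then gives $\mathbb P(|E_{ij}|\ge\sqrt b/2)\ge9/64>1/8$. By the Chebyshev and Markov inequalities, for $m\ge C$ the following both hold with probability at least $1/2$:

(a) at least $m^2/16$ lower cells satisfy $|E_{ij}|\ge\sqrt b/2$;

(b) $|\langle E,\bar\Theta\rangle|+\|E^{\rm up}\|_{\sigma,2}\le Cm\sqrt{\underline\mu}$.

We work on this event. Fix any $\lambda\ge0$, and write $\hat X=\hat X^{\rm P}_\lambda$, $\Delta=\hat X-\bar X$ and $t=\|\Delta\|_{\sigma,2}$. Suppose that $t\le\eta\sqrt{rm\bar\mu}/\underline\mu$ for a small constant $\eta\le1/48$. The assumptions on $\bar\mu/\underline\mu$ then give

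$$t\le\eta\sqrt{rm}\qquad\text{and}\qquad t\le\eta m/\sqrt{\bar\mu}. \tag{D.1}$$

Let $J$ be the set of cells with $|\Delta_{ij}|\ge1$, so that $|J|\le t^2\le m^2/32$. Outside $J$ the box constraint is inactive, and $|e^{\hat x_{ij}}-\mu_{ij}|\le2\mu_{ij}|\Delta_{ij}|$. The optimality conditions provide a subgradient $S$ of the nuclear norm at $\mathcal T(\hat X)$ such that $G=\mathcal T(S)$ satisfies

$$y_{ij}-e^{\hat x_{ij}}=\lambda G_{ij}\quad\text{for }(i,j)\notin J,\qquad\|G\|_{\sigma,2}\le\sqrt m. \tag{D.2}$$

*The lower half forces $\lambda$ to be large.* Take the Euclidean norm of (D.2) over the lower cells outside $J$. By (a) and (D.1),

$$\lambda\sqrt m\ge m\sqrt{b/128}-2bt\ge m\sqrt b/24. \tag{D.3}$$

*A large $\lambda$ biases the upper half.* Since $\langle S,\mathcal T(\hat X)\rangle=\|\mathcal T(\hat X)\|_{\sigma,1}$ and $\|\mathcal T(\Delta)\|_{\sigma,1}\le\sqrt m\,t$, we have $\langle G,\bar\Theta\rangle\ge\|\bar\Theta\|_{\sigma,1}-2\sqrt m\,t$. The cells of $J$ contribute at most $\sqrt{m|J|}\le\sqrt m\,t$ to this scalar product. By (D.1),

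$$\sum_{(i,j)\notin J}G_{ij}\bar\Theta_{ij}\ge m\sqrt{r/2}-3\sqrt m\,t\ge m\sqrt r/2. \tag{D.4}$$

On the other hand, the upper means are at most $e^3\underline\mu$. By (D.2), (b) and the Cauchy–Schwarz inequality,

$$\lambda\sum_{(i,j)\notin J}G_{ij}\bar\Theta_{ij}\le Cm\sqrt{\underline\mu}\,(1+t)+2e^3\underline\mu\,mt. \tag{D.5}$$

Combining (D.3)–(D.5) and using $\underline\mu\ge1$, we find

$$\sqrt{rm\bar\mu}\le C\big(\sqrt{\underline\mu}+\underline\mu t\big)\le C\big(m^{-1/2}+\eta\big)\sqrt{rm\bar\mu}.$$

This is impossible when $\eta$ is small and $m$ is large. The event does not depend on $\lambda$, and the argument is unchanged without the box constraint. □
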